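# Continued Fractions on the Facade: The Loss of Cost Constrained Geometric Huffman Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost constrained geometric Huffman coding (ccGHC) approximates a target pmf by a dyadic pmf under a cost budget, using bisection over a Lagrange multiplier. On blocks of $k$ symbols, its Kullback-Leibler distance is known to exceed that of the best unrestricted pmf by $o(k)$. This work analyzes the excess when the budget is binding and the bisection is run to full precision. If target and costs are incommensurable, the excess tends to $\log_2(4\ln 2/e)\approx0.0285$ bits for all but countably many budgets. Commensurable instances, which include all binary alphabets and all uniform targets with integer costs, behave differently. For almost every budget, the excess is unbounded, with peaks of order $\log k$ up to $\log\log k$ factors. For almost every budget it also has an explicit limit law in logarithmic density. Up to scale, this law is the same for all commensurable instances, and its mean is infinite. In these instances, every growth exponent in $[0,1/2]$ occurs for a dense set of budgets.

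## I. Introduction

Böcherer, Altenbach, Malsbender, and Mathar [1] encoded a text in the slats of a building facade while limiting the shadow that the slats cast. Their algorithm, ccGHC, adds a multiple of the cost to the objective, minimizes the sum by geometric Huffman coding (GHC) [2], and tunes the multiplier by bisection. The cost of the resulting code jumps as the multiplier varies, so part of the budget remains unspent. We ask how much, and whether long blocks close the jumps.

It is shown in [1], building on [3], that the loss per symbol tends to zero. We know of no published rate. That Lagrangian methods skip operating points is classical [4], but the size of the skips depends on the problem. The closest precise results concern other quantities. Szpankowski [5] showed that the bounded redundancy of block Huffman codes converges or oscillates, depending on whether a log-probability ratio is irrational or rational. Flajolet, Roux, and Vallée [6] showed that irrationality exponents govern error terms for digital trees.

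For ccGHC, irrationality does not imply convergence, and Diophantine approximation governs the leading term of the loss. We use the Fourier approach of [5] and the coin representation of codeword lengths due to Larmore and Hirschberg [7]. We then pass to a random affine lattice, as Elkies and McMullen [8] did for a different gap problem. The limit law is read off a tiling that is dual to an arrangement of lines in the manner of de Bruijn [9].

Section II states the results, Section III applies them to the facade, and Section IV contains the proofs.

## II. Approach

### A. Problem Modelling

We write $\log$ for $\log_2$, $\{y\}$ for the fractional part, $\|\cdot\|$ for the distance to the nearest integer point, and $\mathrm e(y)=\exp(2\pi iy)$. A pmf is *dyadic* if all its nonzero entries are powers of two.

Fix a positive target pmf $\boldsymbol t$ on $\{1,\dots,m\}$, costs $\boldsymbol w$, and a budget $S$ with $w_{\min}<S<\boldsymbol w^T\boldsymbol t$. Define the pmf $p_\lambda(i)=t_i2^{-\lambda w_i}/Z(\lambda)$. There is a unique $\lambda^*>0$ for which $\boldsymbol p^*=\boldsymbol p_{\lambda^*}$ has cost $S$, and $\boldsymbol p^*$ is the feasible pmf closest to $\boldsymbol t$ [1]. For blocks $x$ of length $k$, let $v(x)$ be the total cost, $P_\lambda=\boldsymbol p_\lambda^k$, and $u_\lambda=-\log P_\lambda$. Expectation under $P_\lambda$ is written $\mathbb E_\lambda$.

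At multiplier $\lambda$, GHC returns a minimizer in
$$F(\lambda)=\min_{d\text{ dyadic}}\ \mathrm D(d\Vert\boldsymbol t^k)+\lambda v^Td .$$
The function $F$ is concave and piecewise linear. Its superdifferential $\partial F(\lambda)=[F'(\lambda+),F'(\lambda-)]$ is spanned by the costs of the minimizers. The bisection converges to
$$\lambda_k=\min\{\lambda:F'(\lambda+)\le kS\}.$$
By the *full precision output* $d_k$ we mean a minimizer for multipliers immediately to the right of $\lambda_k$. All these minimizers have the same cost and distance, and they are also minimizers at $\lambda_k$. This is what ccGHC returns for every sufficiently small tolerance, unless it happens to test exactly $\lambda_k$. In that case the output depends on tie-breaking, and we exclude it.

Define the *unspent budget* and the *excess* by
$$U_k=kS-v^Td_k,\qquad R_k=\mathrm D(d_k\Vert\boldsymbol t^k)-k\,\mathrm D(\boldsymbol p^*\Vert\boldsymbol t).$$
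By [1, Lemma 2],
$$R_k=\lambda^*U_k+\mathrm D(d_k\Vert P_{\lambda^*}),\tag{1}$$
and the same identity holds for any other pmf on blocks.

### B. Commensurable Instances

Put $\ell_i(\lambda)=\log(p_\lambda(1)/p_\lambda(i))$ and $\boldsymbol\ell=(\ell_2,\dots,\ell_m)$. Let $\Gamma(\lambda)$ be the subgroup of $\mathbb R/\mathbb Z$ generated by the $\ell_i(\lambda)$, and let $r$ be the rank of $\Gamma(\lambda^*)$.

We call $(\boldsymbol t,\boldsymbol w)$ *commensurable* if there are $\Delta>0$, a real number $a$, and integers $n_i$ with greatest common divisor 1 such that
$$w_i-w_1=\Delta n_i,\qquad \ell_i(0)-an_i\in\mathbb Q\quad\text{for all }i.$$
This covers every binary alphabet. It also covers a uniform target with rational costs, such as the facade or the energies of a square QAM constellation.

Choose an integer vector $\boldsymbol c$ with $\sum c_in_i=1$. Changing $a$ by a rational, we may take $a=\boldsymbol c\cdot\boldsymbol\ell(0)$. Write $\ell_i(0)-an_i=z_i/N$ with least common denominator $N$. Since $\sum c_iz_i=0$, the pairs $(n_i,z_i)$ generate $\mathbb Z\times\mathbb Z/N$. We have
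$$\ell_i(\lambda)=\frac{\alpha(\lambda)n_i+z_i}{N},\qquad \alpha(\lambda)=N(a+\lambda\Delta).$$
Thus $\Gamma(\lambda)$ has rank 1 if $\alpha(\lambda)$ is irrational, and order $qN$ if $\alpha(\lambda)=b/q$ in lowest terms.

We write $\alpha=\alpha(\lambda^*)$. The map $S\mapsto\alpha$ is a diffeomorphism onto an interval. For a uniform target, $N=1$ and $\alpha=\lambda^*\Delta$.

### C. Asymptotic Loss

Let $\rho=\log(4\ln2/e)\approx0.0285$.

**Proposition 1.** *We always have $R_k=O(\sqrt k)$. If $r\ge1$, then*
$$R_k=\rho+\lambda^*U_k+o(1).\tag{2}$$
*Moreover:*

1. *If $r=0$ and $\boldsymbol p^*$ is not dyadic, then $\limsup R_k/\sqrt k>0$.*
2. *If $r=1$ and $(\boldsymbol t,\boldsymbol w)$ is incommensurable, then $R_k=O(1)$.*
3. *If $r\ge2$, then $R_k\to\rho$. For incommensurable $(\boldsymbol t,\boldsymbol w)$, we have $r\ge2$ for all but countably many $S$.*

The best feasible dyadic pmf has excess $O(1)$, and excess $\rho+o(1)$ if $r\ge1$; see the remark in Section IV-B. The term $\lambda^*U_k$ is therefore caused by the bisection.

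Our main results concern the remaining case. Let $\mu$ be the irrationality exponent of $\alpha$, that is, the supremum of all $\mu'$ for which $|\alpha-b/q|<q^{-\mu'}$ has infinitely many solutions.

**Proposition 2.** *Let $(\boldsymbol t,\boldsymbol w)$ be commensurable and $\alpha$ irrational. Then*
$$R_k=O(B_k),\qquad B_k=\max_{h\ge1}\ \min\Big\{\frac{\sqrt k}{h},\frac1{h\|h\alpha\|}\Big\}.\tag{3}$$
*In particular, $R_k$ is bounded if $\alpha$ has bounded partial quotients. Moreover:*

1. *We have $\displaystyle\limsup\frac{\log R_k}{\log k}\le\frac{\mu-2}{2\mu-2}$, read as $1/2$ for $\mu=\infty$. For each value in $[2,\infty]$, there is a dense set of budgets for which $\mu$ has this value and equality holds.*
2. *For almost every $S$ and every $\varepsilon>0$,*
$$R_k=O\big(\log k\,(\log\log k)^{1+\varepsilon}\big),\qquad\limsup\frac{R_k}{\log k\,\log\log k}=\infty .$$

Let $g$ be the standard normal density. For $0\le\xi<\omega$, define a planar convex body as the Minkowski sum of segments
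$$\mathcal Z_{\omega,\xi}=\sum_{X\in\xi+\omega\mathbb Z}[0,1]\cdot g(X)\,(-X,1).$$
For $y\ge0$, put
$$G(y)=\frac6{\pi^2}\int_0^\infty\!\!\int_0^\omega\operatorname{area}\big(\mathcal Z_{\omega,\xi}\cap(\mathcal Z_{\omega,\xi}-(y,0))\big)\,\omega\,d\xi\,d\omega .$$

**Proposition 3.** *Let $(\boldsymbol t,\boldsymbol w)$ be commensurable. For almost every $S$ and all $y\ge0$,*
$$\lim_{K\to\infty}\frac1{\ln K}\sum_{k\le K}\frac1k\,\mathbf 1\Big\{R_k>\rho+\frac{\lambda^*\Delta\ln2}{N}\,y\Big\}=G(y).$$
*The function $G$ is continuous, $G(0)=1$, and*
$$G(y)\sim\frac{2\sqrt3}{\pi^3\,y}\qquad(y\to\infty).$$

Since $G(0)=1$, ccGHC is asymptotically optimal for these budgets only along sets of blocklengths of logarithmic density zero.

## III. The Two Budgets of the ICT Cubes

The facade has a uniform target and $\boldsymbol w=(0.18,0.18,0.31)^T$. Hence $\Delta=0.13$, $N=1$, and $\alpha=\log(p_1^*/p_3^*)$. The two budgets used in [1] fall into different cases.

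For $S=0.2063$, we get $\alpha=\log(1037/526)$, which is irrational. Its irrationality exponent is finite by the theory of linear forms in logarithms [10], so $R_k=O(k^{1/2-c})$ for some $c>0$. A recent preprint [11, Theorem 11.1] gives $\mu\le3$ for ratios of logarithms of multiplicatively independent positive rationals. With that result, Proposition 2 yields $R_k=O(k^{1/4+\varepsilon})$. We do not determine the exact growth for this budget.

For the tighter budget $S'=0.206$, we get $\boldsymbol p^*=(2/5,2/5,1/5)^T$ and $\alpha=1$ exactly. Lemma 3 below, with $M=1$, shows that $R_k$ is of order $\sqrt k$ for all large $k$ with $\|k\log5\|\ge\varepsilon$. These $k$ have density $1-2\varepsilon$. Lowering the budget by $0.3$ mm per slat thus moves ccGHC to its slowest possible rate of convergence.

## IV. Analysis of the Bisection

Subsection A derives three lemmas on the jumps of the cost. Subsections B and C prove Propositions 1 and 2. Subsection D constructs the scaling limit, and Subsection E proves Proposition 3.

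Throughout, $\lambda$ lies in a fixed compact neighborhood of $\lambda^*$ and $k$ is large. The constants $c,C>0$ depend only on $(\boldsymbol t,\boldsymbol w,S)$ and may change between occurrences. The number $\delta=\max_{\lambda,x}P_\lambda(x)$ is exponentially small in $k$.

### A. Geometry of the Jumps

For real $\theta$, let $T=\{x:u_\lambda(x)\equiv\theta\bmod1\}$ be the *tie class*, and put
$$d^-=P_\lambda\,2^{\theta+\{u_\lambda-\theta\}},\qquad d^+=(1+\mathbf 1_T)\,d^- .$$
All entries of $d^\pm$ are powers of two. The vectors $d$ with $d^-\le d\le d^+$ form the *box* of $(\lambda,\theta)$.

We call $\theta$ a *threshold* if its box contains a pmf. Thresholds exist, because $\sum d^-$ increases from $0$ to $\infty$ with $\theta$, is left-continuous, and has right limit $\sum d^+$. They lie in $[-1,0]$. For a threshold $\theta$, let $I(\lambda)$ be the interval of costs of the pmfs in the box, and let
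$$V(\lambda)=\theta+2+2^\theta\,\mathbb E_\lambda\big[2^{\{u_\lambda-\theta\}}(\{u_\lambda-\theta\}-2)\big].$$

**Lemma 1.** *Neither $I(\lambda)$ nor $V(\lambda)$ depends on the choice of threshold. The minimum of $\mathrm D(d\Vert P_\lambda)$ over dyadic pmfs lies in $[V(\lambda),V(\lambda)+2\delta]$. The endpoints of $\partial F(\lambda)$ and $I(\lambda)$ differ by $O(k\delta)$.*

*Proof.* Let $\bar h$ interpolate $y\log y$ linearly between consecutive powers of two, with $\bar h(0)=0$. Put $\phi_x(y)=\bar h(y)+(u_\lambda(x)-\theta-2)y$. This function is convex, with slope $j+u_\lambda(x)-\theta$ on $[2^j,2^{j+1}]$. It is therefore minimal exactly on $[d^-(x),d^+(x)]$, where it equals $d^-(x)(\{u_\lambda(x)-\theta\}-2)$.

It follows that the pmfs in the box are exactly the minimizers in
$$\bar F(\lambda)=\min_{d\text{ pmf}}\sum_x\big[\bar h(d(x))-d(x)\log\boldsymbol t^k(x)+\lambda v(x)d(x)\big].$$
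Hence $I(\lambda)=\partial\bar F(\lambda)$ and $V(\lambda)=\bar F(\lambda)+k\log Z(\lambda)$. Every dyadic pmf satisfies
$$\mathrm D(d\Vert P_\lambda)=\theta+2+\sum_x\phi_x(d(x))\ge V(\lambda).$$

We use the following fact, which also underlies [2, Lemma 1].

$(*)$ If powers of two, each at most $2^j$, have sum at least $2^j$, then adding them in decreasing order reaches $2^j$ exactly.

An extreme point of the set of pmfs in the box has at most one entry that is not a power of two. Round this entry up. By $(*)$, we can then delete entries of total mass at most $\delta$ to get a dyadic pmf. This raises $\sum\phi_x$ by at most $2\delta$, which proves the second claim.

Now let $d$ be an optimal dyadic pmf, and let $E=\{x:d(x)\notin[d^-(x)/2,\,2d^+(x)]\}$. Outside that interval the slope of $\phi_x$ has modulus at least 1. So $\phi_x(d(x))-\min\phi_x\ge c(d(x)+d^+(x))$ on $E$, and $\sum_E(d+d^+)=O(\delta)$. Off $E$, the entries of $d$ are positive and at most $4\delta$.

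Among the blocks outside $E$, consider $A=\{d=2d^+\}$ and $B=\{d<d^+\}$. Halving an entry in $A$ strictly lowers $\phi_x$, and doubling an entry in $B$ does not raise it. If both $d(A)$ and $d(B)$ exceeded $16\delta$, then $(*)$ would give such an exchange that preserves the total mass, contradicting optimality. On the other hand, $\sum d\le\sum d^+$ gives $d(A)/2\le3d(B)+O(\delta)$. Thus $d(A)=O(\delta)$.

The same exchange applies to $A'=\{d=d^-/2\}$ and $B'=\{d>d^-\}$ outside $E$, with halving and doubling reversed. Here $\sum d\ge\sum d^-$ gives $d(A')\le d(B')+O(\delta)$. Thus $d(A')=O(\delta)$.

So $d$ is within $O(\delta)$ of the box in the 1-norm, and hence within $O(\delta)$ of a pmf in the box. Every point of $\partial F(\lambda)$ is therefore within $O(k\delta)$ of $\partial\bar F(\lambda)$. Approaching $\lambda$ from the right and from the left gives the claim on endpoints. ∎

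Let $\boldsymbol c(x)\in\mathbb Z^{m-1}$ count the letters $2,\dots,m$ in $x$, so that $u_\lambda(x)=-k\log p_\lambda(1)+\boldsymbol c(x)\cdot\boldsymbol\ell(\lambda)$. Let $\mathcal K(\lambda)=\{\boldsymbol c\in\mathbb Z^{m-1}:\boldsymbol c\cdot\boldsymbol\ell(\lambda)\in\mathbb Z\}$. Let $\nu_\lambda$ be the Haar probability measure of its annihilator in $(\mathbb R/\mathbb Z)^{m-1}$. Put
$$\tilde v=(v-\mathbb E_\lambda v)/\sqrt k,\qquad J_\lambda=\sqrt k\,\mathbb E_\lambda[|\tilde v|\mathbf 1_T],$$
where $T$ is the tie class of a threshold. The length of $I(\lambda)$ is at most $J_\lambda$. Since $kS\in\partial F(\lambda_k)$, Lemma 1 gives
$$U_k\le J_{\lambda_k}+o(1).\tag{4}$$

**Lemma 2.** *For $0\le j\le4$ and all $\boldsymbol\zeta$,*
$$\big|\mathbb E_\lambda[\tilde v^j\,\mathrm e(\boldsymbol\zeta\cdot\boldsymbol c(x))]\big|\le Ce^{-ck\|\boldsymbol\zeta\|^2}.\tag{5}$$
*Furthermore,*
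$$J_\lambda\le C\sqrt k\int e^{-ck\|\boldsymbol\zeta\|^2}d\nu_\lambda .\tag{6}$$
*If $\Gamma(\lambda)$ is infinite and $0<\varepsilon\le1/4$, then*
$$J_\lambda\le C\varepsilon^{-1}\nu_\lambda(\|\boldsymbol\zeta\|\le2\varepsilon)+C\sqrt k\,e^{-ck\varepsilon^2}.\tag{7}$$

*Proof.* For complex $|y|\le1$, the expectation of $e^{y\tilde v}\mathrm e(\boldsymbol\zeta\cdot\boldsymbol c(x))$ is the $k$th power of a single-letter expectation. Expand the latter to first order in $y/\sqrt k$. Since the costs are centered, its modulus is at most
$$1-2c\|\boldsymbol\zeta\|^2+C\|\boldsymbol\zeta\|/\sqrt k+C/k\le1-c\|\boldsymbol\zeta\|^2+C'/k.$$
Cauchy's estimate in $y$ gives (5).

A nonempty tie class consists of the blocks with $\boldsymbol c(x)$ in one coset $\boldsymbol c_0+\mathcal K(\lambda)$. So $\mathbf 1_T=\int\mathrm e(\boldsymbol\zeta\cdot(\boldsymbol c(x)-\boldsymbol c_0))\,d\nu_\lambda$. With $|\tilde v|\le1+\tilde v^2$, this gives (6).

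If $\Gamma(\lambda)$ is infinite, the annihilator contains a line through $0$. Placing disjoint balls along this line shows that
$$\nu_\lambda(\|\boldsymbol\zeta\|\le\varepsilon')\le C(\varepsilon'/\varepsilon)\,\nu_\lambda(\|\boldsymbol\zeta\|\le2\varepsilon)\qquad(\varepsilon'\le\varepsilon).$$
Inserting this in (6) gives (7). ∎

In the commensurable case, $(1,0)$ and $(0,1)$ are integer combinations of the $(n_i,z_i)$ in $\mathbb Z\times\mathbb Z/N$. Hence, for real $y$ and integer $l$,
$$\|(yn_i+lz_i/N)_i\|\ge c\,(\|y\|+\|l/N\|).\tag{8}$$
This applies to $h\boldsymbol\ell(\lambda)$ with $y=h\alpha(\lambda)/N$ and $l=h$.

The next lemma produces large jumps. Put $\theta_0=\log\ln2$ and
$$\gamma_M=M\log\big(M(2^{1/M}-1)\big)=M\theta_0+\tfrac12+O(1/M).\tag{9}$$

**Lemma 3.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Suppose that $\Gamma(\lambda)$ has finite order $M$ and*
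$$M\sqrt{\log2M}\le c_\varepsilon\sqrt k,\qquad M\sqrt k\,|\lambda-\lambda^*|\le c_\varepsilon,\qquad\|\gamma_M+kM\log p_\lambda(1)\|\ge\varepsilon .$$
*Then $\lambda_k=\lambda$ and $U_k\ge c_\varepsilon\sqrt k/M$.*

*Proof.* In this proof, $o(\cdot)$ refers to $c_\varepsilon\to0$, uniformly under the hypotheses. Modulo 1, the values of $u_\lambda$ lie in $M$ equally spaced classes. For $h\not\equiv0\bmod M$ we have $\|h\boldsymbol\ell(\lambda)\|\ge1/M$. By (5) and Fourier inversion, every class $T'$ satisfies
$$\mathbb E_\lambda[\tilde v^j\mathbf 1_{T'}]=\frac1M\mathbb E_\lambda[\tilde v^j]+o(M^{-2}),\qquad0\le j\le4.\tag{10}$$

Let $f=\{\gamma_M+kM\log p_\lambda(1)\}\in[\varepsilon,1-\varepsilon]$ and $\theta=(\gamma_M-f)/M$. The tie class $T$ of $\theta$ is one of the $M$ classes. Summing a geometric series gives
$$\textstyle\sum d^-=2^{-f/M}+o(1/M),\qquad\sum d^+=2^{(1-f)/M}+o(1/M).$$
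So $d^-+f'(d^+-d^-)$ is a pmf for some $f'\in[\varepsilon/2,1-\varepsilon/2]$. The two vectors
$$d^-+(d^+-d^-)\Big(f'\pm\frac\varepsilon4\big(\operatorname{sgn}\tilde v-\mathbb E_\lambda[\operatorname{sgn}\tilde v\mid T]\big)\Big)$$
are then also pmfs in the box. By (10) with $j=1$, their costs are
$$\mathbb E_\lambda v\pm\tfrac\varepsilon42^\theta J_\lambda+o(\sqrt k/M).$$
Hölder's inequality and (10) with $j=2,4$ give $J_\lambda\ge c\sqrt k/M$. Also $|\mathbb E_\lambda v-kS|\le Ck|\lambda-\lambda^*|=o(\sqrt k/M)$. By Lemma 1, $\partial F(\lambda)$ therefore extends at least $c\varepsilon\sqrt k/M$ to both sides of $kS$. ∎

### B. Proof of Proposition 1

*1) General bounds.* Pmfs in a box are at most $2P_\lambda$, so all points of $I(\lambda)$ are within $C\sqrt k$ of $\mathbb E_\lambda v$. The derivative of $\mathbb E_\lambda v$ in $\lambda$ is at most $-ck$. By Lemma 1, $\lambda_k-\lambda^*=O(1/\sqrt k)$ and $U_k=O(\sqrt k)$.

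Define $\kappa(\lambda)=k[\log Z(\lambda)-\log Z(\lambda^*)+(\lambda-\lambda^*)S]$, which is $O(k(\lambda-\lambda^*)^2)$. Then
$$u_\lambda=u_{\lambda^*}+(\lambda-\lambda^*)(v-kS)+\kappa(\lambda).\tag{11}$$
Since $d_k$ is optimal at $\lambda_k$,
$$\mathrm D(d_k\Vert P_{\lambda^*})=V(\lambda_k)+(\lambda_k-\lambda^*)U_k-\kappa(\lambda_k)+O(\delta).\tag{12}$$
This is bounded, so (1) gives $R_k=O(\sqrt k)$.

Now let $r\ge1$, and let $\lambda\to\lambda^*$ as $k\to\infty$. For each integer $h\ne0$ we have $\|h\boldsymbol\ell(\lambda^*)\|>0$. By (5), $\mathbb E_\lambda\mathrm e(hu_\lambda)$ and $\mathbb E_\lambda[\tilde v\,\mathrm e(hu_\lambda)]$ tend to zero. Thus $u_\lambda-\theta$ is asymptotically uniform modulo 1, and $\sum d^\pm=2^\theta/\ln2+o(1)$. The thresholds therefore tend to $\theta_0$, and
$$V(\lambda)\to\theta_0+2+\ln2\int_0^12^y(y-2)\,dy=\rho.$$

Approximate $2^{\{y\}}$ in mean square by trigonometric polynomials and use the Cauchy-Schwarz inequality. This shows that all points of $I(\lambda)$ are within $o(\sqrt k)$ of $\mathbb E_\lambda v$. Hence $\lambda_k-\lambda^*=o(1/\sqrt k)$, and (12) gives (2).

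*Remark.* By (1) and Lemma 1, every feasible dyadic pmf has excess at least $V(\lambda^*)$. Conversely, choose $\lambda$ with $kS-k^2\delta\in I(\lambda)$. Take an extreme point among the pmfs of this cost in the box. At most two of its entries are not powers of two, so rounding as in Lemma 1 keeps it feasible. The computation above applies to the rounded pmf, with unspent budget $o(1)$. This justifies the comparison made after Proposition 1.

*2) Rank zero.* Apply Lemma 3 with $\lambda=\lambda^*$. Its last hypothesis holds for some $\varepsilon$ and infinitely many $k$, unless $\gamma_M$ and $M\log p_1^*$ are both integers. If $\gamma_M$ is an integer, then $M2^{1/M}-M$ is a power of $2^{1/M}$. Since $2^{1/M}$ has degree $M$ over $\mathbb Q$, this forces $M=1$. If $\log p_1^*$ is an integer as well, then $\boldsymbol p^*$ is dyadic.

*3) Incommensurable instances.* If $\Gamma(\lambda)$ is finite for two values of $\lambda$, then the line $\lambda\mapsto\boldsymbol\ell(\lambda)$ contains two rational points, and the instance is commensurable. So in an incommensurable instance with $r\ge1$, the group $\Gamma(\lambda_k)$ is infinite for large $k$. Then (4) and (7) give $U_k=O(1)$.

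Let $\mathcal K_0=\bigcap_\lambda\mathcal K(\lambda)$. A vector outside $\mathcal K_0$ lies in $\mathcal K(\lambda)$ only for $\lambda$ in an arithmetic progression, or for no $\lambda$.

Suppose $r\ge2$, which forces incommensurability. The Fourier coefficients of $\nu_\lambda$ are the indicator of $\mathcal K(\lambda)$. Along the $k$ with $\lambda_k\ne\lambda^*$, the measures $\nu_{\lambda_k}$ therefore converge weakly to the Haar measure of the annihilator of $\mathcal K_0$. For the other $k$, they equal $\nu_{\lambda^*}$. Both annihilators have dimension at least 2. Hence
$$\limsup_k\nu_{\lambda_k}(\|\boldsymbol\zeta\|\le2\varepsilon)=O(\varepsilon^2),$$
and (4) and (7) give $U_k\to0$.

Finally, $\mathcal K(\lambda^*)=\mathcal K_0$ for all but countably many $S$, and then $r$ is the corank of $\mathcal K_0$. The group $\mathcal K_0$ is orthogonal to $(w_i-w_1)_i$, so its corank is at least 1. Suppose it equals 1. Then $w_i-w_1=\Delta n_i$ for a primitive integer vector $\boldsymbol n$. Choose an integer vector $\boldsymbol c$ with $\boldsymbol c\cdot\boldsymbol n=1$. The vector $\boldsymbol\ell(0)-(\boldsymbol c\cdot\boldsymbol\ell(0))\boldsymbol n$ has integer inner products with $\mathcal K_0$ and $\boldsymbol c$, which together span $\mathbb Q^{m-1}$. So this vector is rational, and the instance is commensurable. ∎

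### C. Proof of Proposition 2

*1) Upper bounds.* Note that $B_k\ge1$. If $\alpha(\lambda_k)$ is irrational, then $U_k=O(1)$ by (4) and (7). Otherwise write $\alpha(\lambda_k)=b/q$ in lowest terms and put $Q=\sqrt k/q$. By (6) and (8),
$$J_{\lambda_k}\le CQ\sum_{j\in\mathbb Z}e^{-cQ^2j^2}+o(1)\le C(1+Q).$$
It remains to show that $Q\le CB_k$ when $Q\ge1$.

The ratio $d^-/P_{\lambda_k}$ is a function of bounded variation on the cycle of $qN$ classes of $u_{\lambda_k}$ modulo 1. Its discrete Fourier coefficients are therefore $O(1/|h|)$ for $0<|h|\le qN/2$. The constant coefficient does not contribute to $\sum d^-\tilde v$.

By Lemma 1, some pmf in the box has cost $kS+o(1)$. Its centered cost differs from $\sqrt k\sum d^-\tilde v$ by at most $J_{\lambda_k}$. Now (5) and (8) give
$$k\Big|\alpha-\frac bq\Big|\le C\,|kS-\mathbb E_{\lambda_k}v|\le CQ+C\sum_{1\le j\le q/2}\frac{\sqrt k}{h_j}\,e^{-2cQ^2j^2},$$
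where $h_j\in[1,q/2]$ is defined by $\|h_jb/q\|=j/q$. Let $D_j=(\sqrt k/h_j)e^{-cQ^2j^2}$. The right-hand side is at most $C\max(Q,\max_jD_j)$. There are two cases.

- If all $D_j\le Q$, then $q\|q\alpha\|\le Cq^2Q/k=C/Q$. Take $h=q$.
- Otherwise, let $j$ maximize $D_j$ and take $h=h_j$. Then $h\le qe^{-cQ^2j^2}$ and $h|\alpha-b/q|\le C/\sqrt k$. Hence $\|h\alpha\|\le Cj/q$, and $h\|h\alpha\|\le Cje^{-cQ^2j^2}\le C/Q$.

In both cases $\sqrt k/h\ge Q$, so $Q\le CB_k$. With (2), this proves (3).

For finite $\mu$, the upper bound in part 1 follows from $1/(h\|h\alpha\|)=O(h^{\mu-2+\varepsilon})$. For $\mu=\infty$, it follows from Proposition 1. For almost every $\alpha$, the Borel-Cantelli lemma gives $1/(h\|h\alpha\|)=O(\log h\,(\log\log h)^{1+\varepsilon})$. This yields the upper bound in part 2.

*2) Lower bounds.* Call $q$ *regular* if $\|\gamma_{qN}\|\ge1/8$. Consider reduced fractions $b/q$ with regular $q\to\infty$, and put $A=1/(q|q\alpha-b|)$. We claim:
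$$\text{if }A/\sqrt{\log q}\to\infty,\text{ then }U_k\ge cA\text{ for some }k\asymp(qA)^2.\tag{13}$$
Take $\lambda$ with $\alpha(\lambda)=b/q$, and let $k_0=\lfloor c_1(qA)^2\rfloor$ with a small constant $c_1$. The first two hypotheses of Lemma 3, with $\varepsilon=1/24$ and $M=qN$, hold for both $k_0$ and $2k_0$. The identity $\gamma=2(\gamma+k_0y)-(\gamma+2k_0y)$ shows that the third holds for at least one of them. This proves (13).

By (9), $\gamma_{(q+q')N}=\gamma_{qN}+\gamma_{q'N}-\frac12+o(1)$. So among large $q$, $q'$, and $q+q'$, at least one is regular.

Fix $\mu>2$ and any initial segment of a continued fraction. Append ones until the current denominator $q$ is large and regular. Then append $\lceil q^{\mu-2}\rceil$, or $2^q$ if $\mu=\infty$, and repeat. The resulting $\alpha$ has irrationality exponent $\mu$, and (13) gives equality in part 1. For $\mu=2$, which holds for almost every $\alpha$, equality follows from $R_k\ge\rho-o(1)$.

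For part 2, note that $\theta_0$ is irrational because $\ln2$ is transcendental. By (9), the regular $q$ have density $3/4$. With $\varphi$ denoting Euler's function, $\varphi(q)/q$ has mean $6/\pi^2>1/4$. Its sum over the regular $q\in(y,2y]$ is therefore at least $cy$ for large $y$.

Let $\psi(q)=1/(q\ln q\,\ln\ln q\,\ln\ln\ln q)$ for large regular $q$, and $\psi(q)=0$ otherwise. Then $\sum\psi(q)\varphi(q)/q$ diverges. By the Duffin-Schaeffer conjecture, proved in [12], this divergence implies that almost every $\alpha$ has infinitely many reduced $b/q$ with $|q\alpha-b|\le\psi(q)$. For these fractions, (13) gives blocklengths along which $U_k/(\log k\log\log k)\to\infty$. ∎

### D. The Scaling Limit

Assume that $(\boldsymbol t,\boldsymbol w)$ is commensurable. Let $n(x)$ and $z(x)$ be the sums of the $n_i$ and $z_i$ over the letters of $x$. Let $\bar n$ and $\sigma^2$ be the mean and variance of $n_i$ under $\boldsymbol p^*$. Put $s=\sigma\sqrt k$ and $\beta=-N\log p_1^*$, so that $Nu_{\lambda^*}(x)=k\beta+\alpha n(x)+z(x)$.

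For each block $x$ and each $j\in\mathbb Z$, place a *coin* of value $2^j$ at the point
$$(X,Y)=\Big(\frac{n(x)-k\bar n}{s},\ sN\,(u_{\lambda^*}(x)+j-\theta_0)\Big).$$
All coins lie on the affine lattice
$$L_k=\Big\{\Big(\frac{n-k\bar n}s,\ s(\alpha n+l+k\beta-N\theta_0)\Big):n,l\in\mathbb Z\Big\}.$$
It is a translate of the unimodular lattice $\Lambda_k=\{(h/s,\,s(h\alpha-b)):h,b\in\mathbb Z\}$.

Let $g_k(X,Y)$ be $sN/\ln2$ times the total value of the coins at $(X,Y)$. Then
$$2^{-Y/(sN)}g_k(X,Y)=sN\,P_{\lambda^*}\big(n(x)=n,\ z(x)\equiv l\bmod N\big)=g(X)+o(1)\tag{14}$$
uniformly, and this quantity is at most $C/(1+X^4)$. Both statements follow by Fourier inversion on $\mathbb Z\times\mathbb Z/N$. The limit uses the central limit theorem, with domination from (5) and (8). The bound uses (5) with $j=0$ and $j=4$.

Define the convex function
$$\Psi_k(\tau,\eta)=\sum_{(X,Y)\in L_k}g_k(X,Y)\,(\eta-\tau X-Y)_+-\frac{sN\eta}{\ln2}-\Big(\frac{sN}{\ln2}\Big)^2.$$
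To $(\tau,\eta)$ we associate
$$\lambda=\lambda^*+\frac{\tau}{s^2N\Delta},\qquad\theta=\theta_0+\kappa(\lambda)+\frac\eta{sN}.$$
By (11), each coin satisfies $Y+\tau X-\eta=sN(u_\lambda(x)+j-\theta)$. So the coins of $x$ strictly below the line $Y+\tau X=\eta$ add up to $d^-(x)$. Including those on the line gives $d^+(x)$. The subdifferential $\partial\Psi_k(\tau,\eta)$ is therefore the image of the box of $(\lambda,\theta)$ under
$$d\mapsto\frac N{\ln2}\Big(\frac1\Delta\sum_xd(x)(kS-v(x)),\ \ s\Big(\sum_xd(x)-1\Big)\Big).\tag{15}$$
It is also a translate of the sum of the segments $[0,1]\,g_k(X,Y)(-X,1)$ over the points of $L_k$ on that line.

For a translate $L$ of a unimodular lattice $\Lambda$ and for $(X',Y')\in\Lambda$, let $\chi_L(X',Y')=\mathrm e(X'Y-Y'X)$. This does not depend on the choice of $(X,Y)\in L$. When the series converges, put
$$\Psi_L(\tau,\eta)=\frac{\tau^2+\eta^2}2-\sum_{(X',Y')\in\Lambda\setminus0}\chi_L(X',Y')\,\mathrm e(-\eta X')\,\frac{e^{-2\pi^2(Y'+\tau X')^2}}{(2\pi X')^2}.\tag{16}$$
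To control the small denominators, call $k$ *$H$-good* if $|X'|(1+|Y'|)^2\ge1/H$ for all $(X',Y')\in\Lambda_k$ with $X'\neq0$.

**Lemma 4.** *If $L_k\to L$ along a sequence of $H$-good $k\to\infty$, then (16) converges absolutely and $\Psi_k\to\Psi_L$ locally uniformly.*

*Proof.* The periodization of $2^y(-y)_+$ has Fourier coefficients $(\ln2-2\pi ih)^{-2}$. Hence
$$\Psi_k(\tau,\eta)=(sN)^22^{\theta-\theta_0}\sum_{h\in\mathbb Z}\frac{\mathbb E_\lambda\mathrm e(h(u_\lambda-\theta))}{(\ln2-2\pi ih)^2}-\frac{sN\eta}{\ln2}-\Big(\frac{sN}{\ln2}\Big)^2 .$$
Fix $(\tau,\eta)$. Taylor expansion gives $(sN)^2\kappa(\lambda)\to(\ln2)\tau^2/2$. So the term $h=0$, together with the two subtracted terms, tends to $(\tau^2+\eta^2)/2$. The terms with $N\nmid h$ add up to $O(ke^{-ck})$, by (5) and (8).

For $h=Nh'\ne0$, let $b$ be the integer nearest to $h'\alpha(\lambda)$, and let $(X',Y')=(h'/s,s(h'\alpha-b))$. Then $|Y'+\tau X'|=s\|h'\alpha(\lambda)\|$, and
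$$\mathbb E_\lambda\mathrm e(h(u_\lambda-\theta))=\chi_{L_k}(X',Y')\,\mathrm e(-\eta X')\,\mathbb E_\lambda\mathrm e((Y'+\tau X')X).$$
Under $P_\lambda$, the variable $X$ is asymptotically standard normal. So each term converges to the corresponding term of (16). The nonzero vectors of $\Lambda_k$ with $X'=0$ escape to infinity, so all nonzero vectors of $\Lambda$ satisfy the inequality that defines $H$-good.

By (5) and (8), the terms are bounded by $CX'^{-2}e^{-c(Y'+\tau X')^2}$. Since the lattices converge, they have boundedly many points per unit square. For $|X'|<1$, we also have $X'^{-2}\le H^2(1+|Y'|)^4$. The tails of the series are therefore uniformly small. This proves pointwise convergence, which is locally uniform by convexity. ∎

**Lemma 5.** *For almost every $S$, the sequence $L_k$ is equidistributed in logarithmic density with respect to the Haar probability measure on affine unimodular lattices. Also, the upper logarithmic density of the $k$ that are not $H$-good tends to zero as $H\to\infty$.*

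*Proof.* We use two standard consequences of the ergodic theorem, for the diagonal flow and for the Gauss map [13]. For almost every $\alpha$:

- The lattices $\{(h/s,s(h\alpha-b))\}$, weighted by $ds/s$, equidistribute among the unimodular lattices.
- For every integer $H\ge2$, the partial quotients $a_n$ of $\alpha$ give $\ln(a_n+2)\mathbf 1\{a_n+2>4H\}$ a limiting average of size $O((\ln H)/H)$.

For the first claim, it remains to equidistribute the translations. The characters of the torus of translates of $\Lambda$ are the maps $L\mapsto\chi_L(X',Y')$. For the vector of $\Lambda_k$ indexed by $(h,b)$,
$$\chi_{L_k}=\mathrm e(k\Omega_{h,b}-hN\theta_0),\qquad\Omega_{h,b}=h\beta+(h\alpha-b)\bar n .$$
As a function of $\alpha$, we have $\beta(\alpha)=N\log\sum_i2^{-(\alpha n_i+z_i)/N}$. Thus $\beta'=-\bar n$ and $\beta''>0$, and
$$\Omega_{h,b}=h\beta(b/h)+O(|h\alpha-b|^2/h).$$

Restrict $\alpha$ and $b/h$ to a compact interval. The function $b\mapsto h\beta(b/h)$ has second derivative of order $1/h$. Van der Corput's second derivative test gives $\sum_b\mathrm e(lh\beta(b/h))=O(\sqrt{lh})$ for $l\ge1$. By the Erdős-Turán inequality with $l\le h^{1/3}$, only $O(h^{2/3})$ values of $b$ satisfy $\|h\beta(b/h)\|\le h^{-1/3}$. Both tools are in [14].

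The set of $\alpha$ with $|h\alpha-b|\le h^{-3/4}$ for one of these $b$ has measure $O(h^{-13/12})$, which is summable. So for almost every $\alpha$ and all large $h$,
$$|h\alpha-b|\le h^{-3/4}\quad\Longrightarrow\quad\|\Omega_{h,b}\|\ge\tfrac12h^{-1/3}.$$
As $K\to\infty$, this applies, up to sign, to every nonzero vector of $\Lambda_K$ of bounded length. Indeed, such a vector has $|h|=O(\sqrt K)$ and $|h\alpha-b|=O(1/\sqrt K)$, and $|h|\to\infty$ because $\alpha$ is irrational. The sum of its character over $K\le k<(1+\varepsilon)K$ is therefore $O(K^{1/6})$.

Take a continuous test function of compact support. On this range of $k$, freeze $s$ at its value for $K$. The resulting error vanishes uniformly as $\varepsilon\to0$. On each torus of translates, approximate the function by Fejér sums. Their frequencies have bounded length, uniformly over the support. The character estimate shows that the average over the range equals the average over all translates of $\Lambda_K$, up to $o(1)$. Summing over consecutive ranges with logarithmic weights and letting $\varepsilon\to0$ proves the first claim.

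If $k$ is not $H$-good, there are coprime $h\ge1$ and $b$ with $(h/s)(1+s|h\alpha-b|)^2<1/H$. Then $h|h\alpha-b|<1/(4H)$. So $b/h$ is a convergent, say $h=q_n$, with $a_{n+1}+2>4H$. Moreover, $q_n<s<q_n(a_{n+1}+2)^2$. These $k$ contribute $O(\ln(a_{n+1}+2))$ to $\sum1/k$, and only $n=O(\ln K)$ occur for $k\le K$. The second claim follows. ∎

### E. Proof of Proposition 3

Fix $S$ as in Lemma 5, and let $L$ be a Haar random affine lattice. The limit points of the $L_k$ with $H$-good $k$ form a closed set. By Lemma 5 and the portmanteau theorem, its measure tends to 1 as $H\to\infty$. So Lemma 4 applies to almost every $L$. In particular, $\Psi_L$ is almost surely defined and convex.

*1) The tiling.* Call $\boldsymbol a=(\tau,\eta)$ a *node* if the line $Y+\tau X=\eta$ contains two points of $L$. The abscissae of its points of $L$ then form a progression $\xi+\omega\mathbb Z$ with $0\le\xi<\omega$. Call $\partial\Psi_L(\boldsymbol a)$ the *tile* of the node. Distinct tiles have disjoint interiors, by convexity.

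If $L_k\to L$ as in Lemma 4, the corresponding lines of $L_k$ give nodes $\boldsymbol a_k\to\boldsymbol a$. On these lines, $g_k$ vanishes unless $|X|=O(s)$, so the factor $2^{Y/(sN)}$ is bounded wherever $g_k\neq0$. By (14) and the bound after it, the sets $\partial\Psi_k(\boldsymbol a_k)$ converge up to translation to $\mathcal Z_{\omega,\xi}$. By Lemma 4, they stay bounded and their limit points lie in $\partial\Psi_L(\boldsymbol a)$. So each tile contains a translate of $\mathcal Z_{\omega,\xi}$. We show by counting area that equality holds.

For $\boldsymbol a_1=(\tau_1,\eta_1)$, let $L'$ be the image of $L$ under $(X,Y)\mapsto(X,Y+\tau_1X-\eta_1)$. This map preserves the Haar measure, and (16) gives
$$\partial\Psi_{L'}(\boldsymbol a)=\partial\Psi_L(\boldsymbol a+\boldsymbol a_1)-\boldsymbol a_1 .$$
Thus nodes and tiles are jointly stationary under translations of the plane. Let $A(\boldsymbol a)$ be a subset of the interior of the tile, chosen by a measurable rule that commutes with translations. Cutting the plane into unit squares and using stationarity gives
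$$\Pr\Big(0\in\bigcup_{\boldsymbol a}A(\boldsymbol a)\Big)=\mathbb E\sum_{\boldsymbol a\in[0,1)^2}\operatorname{area}A(\boldsymbol a).\tag{17}$$

A node corresponds to a primitive vector $(\omega,-\tau\omega)\in\Lambda$ with $\omega>0$, together with a point $(\xi,\eta-\tau\xi)\in L$ with $0\le\xi<\omega$. By Siegel's mean value theorem [15], the primitive vectors have intensity $6/\pi^2$. Given $\Lambda$, the points of $L$ have intensity 1. The nodes, marked by $(\omega,\xi)$, therefore have intensity
$$\frac6{\pi^2}\,\omega\,d\xi\,d\omega\,d\tau\,d\eta .\tag{18}$$

The area of a sum of planar segments is the sum of the areas of the parallelograms spanned by pairs of them. So
$$\int_0^\omega\operatorname{area}\mathcal Z_{\omega,\xi}\,d\xi=\sum_{j\ge1}j\omega\,(g*g)(j\omega).$$
Since $g*g$ is the centered normal density of variance 2,
$$G(0)=\frac6{\pi^2}\sum_{j\ge1}\frac1{j^2}\int_0^\infty y^2(g*g)(y)\,dy=1 .$$

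Take $A(\boldsymbol a)$ in (17) to be the whole interior of the tile. The left-hand side is at most 1, and the right-hand side is at least $G(0)=1$. Hence, almost surely, every tile equals a translate of its $\mathcal Z_{\omega,\xi}$, and the origin is interior to one tile.

Let $W(L)$ be the largest $y$ such that $(y,0)$ lies in that tile. Now take $A(\boldsymbol a)$ to be the interior points that remain interior after adding $(y,0)$. Then (17) and (18) give $\Pr(W>y)=G(y)$. The function $G$ is continuous by dominated convergence.

*2) What the bisection finds.* Let $L$ have the almost sure properties just proved, and let $\boldsymbol a$ be the node whose tile contains the origin. Suppose $L_k\to L$ along $H$-good $k$. Every limit of the sets $\partial\Psi_k(\boldsymbol a_k)$ is a translate of the tile that is contained in the tile. So these sets converge to the tile. Their intersections with the horizontal axis converge as well, because the origin is an interior point.

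By (15), this intersection is $\frac N{\Delta\ln2}(kS-I(\lambda))$, where $\lambda$ is the multiplier associated with $\boldsymbol a_k$. By Lemma 1, $kS$ is interior to $\partial F(\lambda)$ for large $k$. Hence $\lambda_k=\lambda$, and
$$W_k:=\frac{NU_k}{\Delta\ln2}\to W(L).$$

Consider any weak limit of the logarithmically weighted empirical laws of $(L_k,W_k)$, with second coordinate in $[0,\infty]$. Its first marginal is the Haar measure. By Lemma 5, it is carried by the limit points of $H$-good subsequences, $H=1,2,\dots$. It is therefore carried by the graph of $W$. So $W_k$ converges in logarithmic distribution to $W(L)$. With (2) and the continuity of $G$, this proves the limit law.

*3) The tail.* For a convex body $\mathcal C$, write $\operatorname{cov}(\mathcal C,u)=\operatorname{area}(\mathcal C\cap(\mathcal C-(u,0)))$. Substituting $\omega=u/y$ and $\xi=\omega\xi'$ gives
$$yG(y)=\frac6{\pi^2}\int_0^\infty\!\!\int_0^1\operatorname{cov}(\omega\mathcal Z_{\omega,\omega\xi'},u)\,d\xi'\,du .$$
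The diameter of $\mathcal Z_{\omega,\xi}$ is at most $C(1+1/\omega)$. For large $y$, the integrand is therefore bounded and vanishes outside a fixed range of $u$.

The support function of $\omega\mathcal Z_{\omega,\xi}$ is a Riemann sum. As $\omega\to0$, this body thus converges to
$$\mathcal Z_0=\Big\{\int f(X)g(X)(-X,1)\,dX:0\le f\le1\Big\}.$$
At height $\int_{-\infty}^Xg$, the horizontal section of $\mathcal Z_0$ has length $2g(X)$. Consequently,
$$\lim_{y\to\infty}yG(y)=\frac6{\pi^2}\int\frac{(2g(X))^2}2\,g(X)\,dX=\frac{2\sqrt3}{\pi^3}.\qquad∎$$

## References

[1] G. Böcherer, F. Altenbach, M. Malsbender, and R. Mathar, "Writing on the facade of RWTH ICT Cubes: Cost constrained geometric Huffman coding," arXiv:1106.5675, 2011.

[2] G. Böcherer and R. Mathar, "Matching dyadic distributions to channels," in *Proc. Data Compression Conf.*, 2011.

[3] G. Böcherer, F. Altenbach, and R. Mathar, "Capacity achieving modulation for fixed constellations with average power constraint," arXiv:1010.2382, 2010.

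[4] H. Everett, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, 1963.

[5] W. Szpankowski, "Asymptotic average redundancy of Huffman (and other) block codes," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[6] P. Flajolet, M. Roux, and B. Vallée, "Digital trees and memoryless sources: From arithmetics to analysis," in *Proc. AofA*, DMTCS, 2010.

[7] L. L. Larmore and D. S. Hirschberg, "A fast algorithm for optimal length-limited Huffman codes," *J. ACM*, vol. 37, 1990.

[8] N. D. Elkies and C. T. McMullen, "Gaps in $\sqrt n$ mod 1 and ergodic theory," *Duke Math. J.*, vol. 123, 2004.

[9] N. G. de Bruijn, "Algebraic theory of Penrose's non-periodic tilings of the plane," *Indag. Math.*, vol. 43, 1981.

[10] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975.

[11] G. V. Chudnovsky, "Irrationality exponents of logarithmic numbers: Values, quotients, and graded approximation," arXiv:2610.28079, 2026.

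[12] D. Koukoulopoulos and J. Maynard, "On the Duffin-Schaeffer conjecture," *Ann. of Math.*, vol. 192, 2020.

[13] M. Einsiedler and T. Ward, *Ergodic Theory with a View towards Number Theory*. Springer, 2011.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[15] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.
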